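\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\slack}{slack}

\title{Projections onto the intersection of arbitrarily many $\ell_p$ balls or spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast projection methods are known for the intersection of an $\ell_1$ and an $\ell_2$ ball or sphere. For $d$ spheres in $\R^n$, existing methods examine a number of cases exponential in $d$ even to find one point of the intersection. We give a breakpoint search method for any number of $\ell_p$ balls and spheres with positive rational exponents. It either proves that the intersection is empty or computes, to accuracy $2^{-L}$, the projection of a given vector in the maximum norm. Its running time is nearly linear in $n$ and polynomial in $d$, $L$ and the exponents written in unary. In particular, finding $n$ real numbers with $d$ prescribed moments, to any given number of bits, takes polynomial time. The maximum norm is exceptional: for every rational $1<q<\infty$, including the Euclidean case, projection in the $\ell_q$ norm onto the intersection of the $\ell_1,\dots,\ell_d$ spheres is NP-hard.
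\end{abstract}

\section{Introduction}

We study the projection of a vector $v\in\R^n$ onto an intersection of $d$ balls and spheres, each in its own norm:
\begin{equation}\label{prob}
\mathop{\rm minimize}_{x\in\R^n}\ \|x-v\|_q\quad\text{subject to } x\in\Omega,
\end{equation}
where
\[
\Omega=\{x\in[-1,1]^n:\ \alpha_j\le\|x\|_{p_j}^{p_j}\le\beta_j,\ j=1,\dots,d\}.
\]
The exponents $0<p_1<\dots<p_d$ are rational, and $0\le\alpha_j\le\beta_j\le n$. The $j$th constraint is a ball if $\alpha_j=0$, a sphere if $\alpha_j=\beta_j$, and a shell otherwise. The cube is only a normalization, since any bounded intersection can be scaled to fit in it. The number $d$ is part of the input.

The case of exponents $1$ and $2$ arises in sparse principal component analysis and sparse matrix factorization \cite{Hoyer}. Liu, Wang and Song \cite{LWS} showed that its convex and nonconvex versions are solved by one breakpoint search. We ask whether spheres remain tractable when there are many of them. With many spheres, the feasibility question alone contains several classical problems: whether a measure has an equal-weight (Chebyshev-type) quadrature of degree $d$ with $n$ nodes \cite{Gautschi,Peled}, whether given leading coefficients extend to a real-rooted polynomial of degree $n$ \cite{Arnold,Kostov}, and which lists of $\ell_p$ norms occur in $\R^n$ \cite{Ursell,MSW}.

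The set $\Omega$ may have no rational point, so we allow a tolerance $\eps=2^{-L}$. Let $\Omega_\eps$ be defined like $\Omega$, with bounds $\alpha_j-\eps$ and $\beta_j+\eps$. To \emph{solve \eqref{prob} to accuracy $\eps$} means either to report correctly that $\Omega=\emptyset$, or to return
\[
x\in\Omega_\eps\quad\text{with}\quad \|x-v\|_q\le\dist_q(v,\Omega)+\eps .
\]
Let $Q$ be the common denominator of the exponents and $P=\max(Q,Qp_d)$. Thus $d\le P$, and $P=d$ for the exponents $1,\dots,d$. We prove the following.

\begin{itemize}
\item For $q=\infty$, problem \eqref{prob} can be solved to accuracy $2^{-L}$ in time $n\cdot\poly(P,L,\log n)$ (Theorem~\ref{thm.proj}). The underlying search passes through $O(d(n+d))$ breakpoints and can also enforce bounds on every order statistic of $|x|$ (Theorem~\ref{thm.main}).

\item The system $\sum_i x_i^j=\mu_j$, $j=1,\dots,d$, can be solved in $\R^n$ with residuals at most $2^{-L}$, or proved unsolvable, in time $n\cdot\poly(d,L,\log n)$. Its solvability can be decided exactly in time $n\,d^{O(d)}\poly(L,\log n)$ (Corollary~\ref{cor.moments}). In earlier bounds the exponent of $n$ is about $d/2$.

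\item For every fixed rational $q\in(1,\infty)$, solving \eqref{prob} to accuracy $2^{-L}$ is NP-hard, already for spheres with exponents $1,\dots,d$ (Theorem~\ref{thm.hard}).
\end{itemize}

\subsection{Organization}
Earlier work is reviewed in \S\ref{sec.related}. In \S\ref{sec.map} we introduce an auxiliary map and prove its sign property. This yields certificates of global optimality in \S\ref{sec.char}. The algorithm and its consequences are in \S\ref{sec.alg}, and the hardness result is in \S\ref{sec.hard}. We conclude in \S\ref{sec.concl}.

\subsection{Notation}
Let $\R^n_\downarrow=\{x:x_1\ge\dots\ge x_n\ge0\}$, and let $x^\downarrow\in\R^n_\downarrow$ list the numbers $|x_i|$ in order. Sign changes of a vector are counted after its zeros are deleted. The distance to the empty set is $+\infty$.

Unless stated otherwise, $\alpha_j,\beta_j,v_i\in\eps\Z$ and $|v_i|\le2^L$. Higher accuracy is obtained by raising $L$, and other rational bounds can be rounded outward. Time is measured in bit operations on a random access machine.

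\section{Related methods}\label{sec.related}

{\bf Intersection of an $\ell_1$ and an $\ell_2$ ball or sphere.}
Hoyer \cite{Hoyer} and Thom and Palm \cite{TP} treated two spheres, and Yu, Su and Fei-Fei \cite{YSF} treated two balls. Liu, Wang and Song \cite{LWS} unified these cases through the function
\[
\phi(\lambda)=\|(v-\lambda\mathbf 1)^+\|_1^2-t^2\|(v-\lambda\mathbf 1)^+\|_2^2 .
\]
Apart from degenerate cases, the Euclidean projection of $v\ge0$ onto $\{\|x\|_1=t,\ \|x\|_2=1\}$ is the normalization of $(v-\lambda\mathbf 1)^+$ at a root of $\phi$. Their forward search finds the root by scanning the breakpoints in one direction.

\medskip\noindent{\bf Remark.}
Their analysis uses Lagrangian duality, which cannot even detect emptiness for three spheres. The equations $\|x\|_1=\|x\|_2^2=\|x\|_3^3=t$ imply $\sum_i|x_i|(|x_i|-1)^2=0$, so they are solvable only for integer $t$. No multipliers separate $t=3/2$ from the solvable cases $t=1,2$. We keep the one-directional scan, but use up to $d$ moving groups of coordinates and a different certificate.

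\medskip
{\bf Other exponents and objectives.}
Projection onto a single nonconvex $\ell_p$ ball is studied in \cite{YWW,WLX}. Maximizing a general quadratic form under an $\ell_1$ and an $\ell_2$ constraint is NP-hard \cite{LX}. In \S\ref{sec.hard} the objective is a plain distance, and the difficulty comes from the constraints.

\medskip
{\bf Geometry of power sums.}
Ursell \cite{Ursell} described the nonnegative vectors that extremize one power sum when others are fixed. In their sorted entries, single values alternate with repeated values. Arnold \cite{Arnold}, Givental \cite{Givental} and Kostov \cite{Kostov} studied the Vandermonde varieties $\{x:\sum_ix_i^j=\mu_j,\ j\le d\}$ and showed that their sorted parts are contractible or empty; see also \cite{BR}. The set of attainable power sums is described for $d=3$ in \cite{BCW} and studied in general in \cite{MSW}. Acevedo et al.\ \cite{ABDR} proved that, over the simplex, it has the combinatorial structure of a cyclic polytope. Its boundary can therefore have exponentially many pieces.

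\medskip
{\bf Algorithms for symmetric systems.}
The degree principle \cite{Timofte,Riener} gives polynomial time for fixed degree by enumerating the multiplicities of the entries. The method of \cite{LRSSV} enumerates partitions of $n$. The closest result is due to Riener, Schabert and Vu \cite[Theorem 3.5]{RSV}. They compute a point of a nonempty Vandermonde variety, namely the minimizer of the next power sum, with
\[
O\left(\binom{n-\lceil d/2\rceil-1}{\lfloor d/2\rfloor-1}d^{4d+1}\log d\right)
\]
arithmetic operations.

\medskip\noindent{\bf Remark.}
Their output is exact, so the direct comparison is with the exact bound in Corollary~\ref{cor.moments}. Allowing a tolerance does not by itself remove the enumeration. We know of no earlier algorithm polynomial in both $n$ and $d$, even with a tolerance and even for feasibility.

\medskip
{\bf Borrowed tools.}
Lemma~\ref{lem.sign} is a form of the variation-diminishing property \cite{KS}. Similar uses of the rule of signs for power sums go back at least to \cite{Steinig}. The labellings of \S\ref{sec.char} extend Ursell's patterns to boxes and inequality constraints. Their monotone motion is analogous to that of Markov's canonical representations of moment sequences \cite{KS}. Integrating polynomial differential equations to high precision by Taylor series is standard \cite{PG}.

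\section{Proposed auxiliary map}\label{sec.map}

As in \cite{LWS}, we begin by using the symmetry of the feasible set.

\begin{proposition}\label{prop.sym}
Let $v\in\R^n_\downarrow$ and $\rho\ge0$. Then $\dist_\infty(v,\Omega)\le\rho$ if and only if some $x\in\Omega\cap\R^n_\downarrow$ satisfies $\max(0,v_i-\rho)\le x_i\le\min(1,v_i+\rho)$ for all $i$.
\end{proposition}

\begin{proof}
The set $\Omega$ is compact, and $x\in\Omega$ implies $x^\downarrow\in\Omega$. Since $x_i^\downarrow=\max_{|I|=i}\min_{l\in I}|x_l|$, we have $\|x^\downarrow-v\|_\infty\le\|x-v\|_\infty$.
\end{proof}

Both bounds in Proposition~\ref{prop.sym} are nonincreasing in $i$. They remain so in the variables $x_i^{1/Q}$, in which the exponents are integers. Until Theorem~\ref{thm.proj} we therefore assume that $1\le p_1<\dots<p_d\le P$ are integers. We put $F_j(x)=\sum_ix_i^{p_j}$ and consider the system
\begin{equation}\label{sys}
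x\in\R^n_\downarrow,\qquad a_i\le x_i\le b_i\quad(i\le n),\qquad \alpha_j\le F_j(x)\le\beta_j\quad(j\le d).
\end{equation}
Here $a,b\in\R^n_\downarrow\cap\eps\Z^n$ and $a_i\le b_i\le1$. An \emph{$\eps$-solution} satisfies the first two groups of constraints exactly and the last group up to $\eps$.

For $1\le k\le d$, define the auxiliary map
\[
\Phi_k(x)=\bigl(x_1,\dots,x_n,\,-F_1(x),\,F_2(x),\dots,(-1)^kF_k(x)\bigr).
\]
The next lemma allows us to treat the coordinates and the norms as one ordered list.

\begin{lemma}\label{lem.sign}
If $x,y\in\R^n_\downarrow$ are distinct, then $\Phi_k(y)-\Phi_k(x)$ has at least $k$ sign changes.
\end{lemma}

\begin{proof}
After exchanging $x$ and $y$ if necessary, the last nonzero entry of $y-x$ is positive. Let $y-x$ have $r$ sign changes, so that its nonzero entries form $r+1$ runs of constant sign. If $x_i\ne y_i$, let $J_i$ be the open interval between them. When $i<i'$ carry opposite signs, $J_{i'}$ lies below $J_i$. This follows from $x_{i'}\le x_i$ if $y_i>x_i$, and from $y_{i'}\le y_i$ otherwise. Hence there are points $t_1>\dots>t_r>0$ separating the intervals of consecutive runs.

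Put $\Delta_j=F_j(y)-F_j(x)$ and $\sigma_0=1$. Let $\sigma_j$ be the sign of $(-1)^j\Delta_j$, or $\sigma_{j-1}$ if $\Delta_j=0$. Suppose the total number of sign changes is less than $k$. Then at least $r+1$ indices $j\le k$ have $\sigma_j=\sigma_{j-1}$. Let $j_0<\dots<j_r$ be the first $r+1$ of them. We have $\sigma_{j_l}=(-1)^{j_l-l-1}$, so
\begin{equation}\label{eq.alt}
(-1)^l\Delta_{j_l}\le0,\qquad l=0,\dots,r.
\end{equation}

Choose a nonzero polynomial $g(t)=\sum_{l=0}^r\gamma_l\,p_{j_l}t^{p_{j_l}-1}$ vanishing at $t_1,\dots,t_r$. By Descartes' rule of signs, these zeros are simple, there are no other positive zeros, and the $\gamma_l$ alternate strictly in sign. Normalize so that $\gamma_0>0$. Then $g$ has the sign of $y_i-x_i$ on each $J_i$, and
\[
\sum_l\gamma_l\Delta_{j_l}=\sum_i\int_{x_i}^{y_i}g(t)\,dt>0 .
\]
This contradicts \eqref{eq.alt}.
\end{proof}

The Jacobian of the power sums degenerates when coordinates coincide or vanish. A small shift prevents this. Let $\Lambda=nP3^P$, let $\eta$ be the largest power of two not exceeding $\eps/(4n\Lambda)$, and put
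\[
\hat x_i=x_i+(n+1-i)\eta .
\]
For $x\in\R^n_\downarrow\cap[0,1]^n$, the entries of $\hat x$ lie in $[\eta,2]$ and decrease by at least $\eta$ at each step. Moreover,
\begin{equation}\label{eq.shift}
|F_j(\hat x)-F_j(x)|\le\eps/4 .
\end{equation}
For $z\in\R^{n+k}$ with first $n$ entries $x$, define the \emph{residual} $e(z)\in\R^k$ by
\[
e_j(z)=z_{n+j}-(-1)^jF_j(\hat x).
\]
On the region $\|\hat x\|_\infty\le3$, both $e$ and $x\mapsto F_j(\hat x)$ are $\Lambda$-Lipschitz for the maximum norm.

\section{Characterizing the solution}\label{sec.char}

Put $\alpha_j'=\alpha_j-\eps/2$ and $\beta_j'=\beta_j+\eps/2$. Extend the bounds $a,b$ by setting $[a_{n+j},b_{n+j}]=(-1)^j[\alpha_j',\beta_j']$. For $0\le k\le d$, let
\[
\Pi_k=\{z\in\R^{n+k}:\ z_1\ge\dots\ge z_n,\ \ a_i\le z_i\le b_i\ \text{for all } i\le n+k\}.
\]
By \eqref{eq.shift}, the first $n$ entries of any $z\in\Pi_d$ with $\|e(z)\|_\infty\le\eps/4$ form an $\eps$-solution. We shall look only at points of the following form.

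\begin{definition}\label{def.label}
A \emph{labelling} of $z\in\Pi_k$ is a nondecreasing map $\lambda:\{1,\dots,n+k\}\to\Z_{\ge0}$ whose classes $I_r=\lambda^{-1}(r)$ satisfy these conditions, with congruences modulo $4$:
\begin{enumerate}
\item[(i)] if $r\equiv0$, then $z_i=a_i$ on $I_r$;
\item[(ii)] if $r\equiv1$, then either $|I_r|\le1$, or $I_r\subset\{1,\dots,n\}$ and $z$ is constant on $I_r$;
\item[(iii)] if $r\equiv2$, then $z_i=b_i$ on $I_r$;
\item[(iv)] if $r\equiv3$, then $|I_r|\le1$.
\end{enumerate}
\end{definition}

For $z\in\R^{n+k}$ with $k\ge1$, let $z^-$ be $z$ without its last entry, and put $T(z)=(-1)^kz_{n+k}$. Up to the shift and the residual, $T(z)$ is $F_k(x)$. A labelling certifies that this quantity is globally extremal subject to the first $k-1$ norm constraints.

\begin{theorem}\label{thm.cert}
Let $z\in\R^{n+k}$, and suppose $z^-\in\Pi_{k-1}$ has a labelling. Let $w\ne z$ be any vector with $w^-\in\Pi_{k-1}$ and $e(w)=e(z)$.
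\begin{enumerate}
\item[(i)] If all labels lie in $[0,2k-2]$, then $T(w)>T(z)$.
\item[(ii)] If all labels lie in $[2,2k]$, then $T(w)<T(z)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $x$ and $y$ be the first $n$ entries of $z$ and $w$. Since the residuals agree, $x\ne y$ and $u:=w-z$ equals $\Phi_k(\hat y)-\Phi_k(\hat x)$. By Lemma~\ref{lem.sign}, $u$ has at least $k$ sign changes.

On $I_{2s}$ we have $(-1)^su_i\ge0$. Each odd class $I_{2s-1}$ splits into an initial part where $(-1)^{s-1}u_i\ge0$ and a final part where $(-1)^su_i\ge0$. This is trivial for a class with at most one element. For a larger class, $s$ is odd and $u$ is nonincreasing on the class, because $z$ is constant there and $y$ is sorted.

The first $n+k-1$ indices thus split into $k$ consecutive, possibly empty pieces, with $(-1)^su_i\ge0$ on piece $s$. The pieces are numbered $0,\dots,k-1$ in case (i) and $1,\dots,k$ in case (ii). To produce $k$ sign changes, $u_{n+k}$ must be nonzero with sign opposite to that assigned to the last piece. Hence $(-1)^ku_{n+k}$ is positive in case (i) and negative in case (ii).
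\end{proof}

\begin{corollary}\label{cor.cert}
Let $z$ be as in Theorem~\ref{thm.cert}, with $\|e(z)\|_\infty\le\eps/4$. Then \eqref{sys} has no solution if the labels lie in $[0,2k-2]$ and $T(z)>\beta_k'$, or if they lie in $[2,2k]$ and $T(z)<\alpha_k'$.
\end{corollary}

\begin{proof}
Suppose $y$ solves \eqref{sys}. Let $w\in\R^{n+k}$ have first entries $y$ and residual $e(z)$. By \eqref{eq.shift}, $w\in\Pi_k$, so $\alpha_k'\le T(w)\le\beta_k'$. In either case $w\ne z$, and Theorem~\ref{thm.cert} is contradicted.
\end{proof}

\section{Proposed algorithm}\label{sec.alg}

\subsection{Breakpoint search}

The constraints are added one at a time. By Theorem~\ref{thm.cert}(i), stage $k$ starts with $T$ as small as the earlier constraints permit. If $T$ is too small, we raise it along a piecewise smooth path. Labels only increase along this path, which limits the number of pieces.

Suppose that $z\in\R^{n+k}$ has $T(z)\le\alpha_k'$, that $z^-\in\Pi_{k-1}$ has a labelling with values in $[0,2k]$, and that $I_1,I_3,\dots,I_{2k-1}$ are all nonempty. We then call $z$ \emph{movable}. Its \emph{blocks} are $B_s=I_{2s-1}$ for $s\le k$, and $B_{k+1}=\{n+k\}$. For $\theta\in\R^{k+1}_{\ge0}$ put
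\[
z[\theta]=z+\sum_{s=1}^{k+1}(-1)^{s-1}\theta_s\mathbf 1_{B_s}.
\]
Thus odd-numbered blocks rise and even-numbered blocks fall. We monitor the following inequalities, called \emph{guards}. Each belongs to one block, and the first three come with an update to be used when the guard is tight.
\begin{enumerate}
\item[(G1)] For odd $s\le k$ and $i=\max B_s$: $z_i\le b_i$. The update raises $\lambda(i)$ by one.
\item[(G2)] For even $s\le k$ and $B_s=\{i\}$: $z_i\ge a_i$. The update raises $\lambda(i)$ by one.
\item[(G3)] For odd $s\le k$ and $i=\min B_s$, if $2\le i\le n$: $z_i\le z_{i-1}$. The update raises $\lambda(i-1)$ to $\lambda(i)$.
\item[(G4)] For $B_{k+1}$: $T(z)\le\alpha_k'$.
\end{enumerate}
A \emph{breakpoint} is a point $z[\theta]$ that satisfies all guards, at least one with equality.

\begin{lemma}\label{lem.guards}
Let $z$ be movable and $\theta\ge0$. If $z[\theta]$ satisfies all guards, it is movable with the same labelling. If one of (G1)--(G3) is also tight, its update gives a labelling of $z[\theta]^-$ with values in $[0,2k]$.
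\end{lemma}

\begin{proof}
The bounds $a_i,b_i$ are preserved by (G1) and (G2), since a block with several elements is constant and $b_1\ge\dots\ge b_n$. Consider the constraint $z_i\ge z_{i+1}$ with $i<n$. If $i+1$ rises, either $i$ is in the same block or the constraint is (G3). Otherwise it can fail only if $i$ falls, say $B_s=\{i\}$ with $s$ even. The next odd class is nonempty unless $s=k$, and $i+1$ does not rise, so $\lambda(i+1)=2s\equiv0\pmod 4$. Then $z_{i+1}=a_{i+1}\le a_i$, and (G2) suffices. Conditions (i)--(iv) of Definition~\ref{def.label} are unaffected by the motion.

An update (G1) or (G2) moves the last index of a class to the next class, whose condition is the tight guard. An update (G3) extends a constant class inside $\{1,\dots,n\}$ by an adjacent equal entry. In each case $\lambda$ stays nondecreasing and the class that is left only shrinks.
\end{proof}

Algorithm~\ref{alg} states the method. All iterates lie on a grid $\delta\Z$. To define it, put $R=\lceil256\,dP^2\ln(2/\eta)\rceil$ and let $\delta$ be the largest power of two with
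\begin{equation}\label{eq.delta}
\delta\le\frac{\eta}{128P^2},\qquad 4d(n+d)(R+7)\Lambda\delta\le\frac\eps4 .
\end{equation}
Then $\log(1/\delta)=O(P+L+\log n)$, and all the bounds $a_i,b_i$ lie on the grid.

\begin{algorithm}[t]
\caption{Breakpoint search for system \eqref{sys}.}\label{alg}
\begin{algorithmic}[1]
\STATE Set $z=(a_1,\dots,a_n)$ and give every index the label $0$.
\FOR{$k=1,\dots,d$}
\STATE Append to $z$ the grid point nearest to $(-1)^kF_k(\hat x)$, where $x=(z_1,\dots,z_n)$.
\IF{$T(z)>\beta_k'$}
\STATE Stop and report infeasibility.
\ELSIF{$T(z)\ge\alpha_k'$}
\STATE Set $\lambda(n+k)=2k-1$.
\ELSE
\WHILE{$T(z)<\alpha_k'$}
\WHILE{$I_r=\emptyset$ for some odd $r<2k$}
\STATE \emph{Refill:} give the label $r$ to the last index whose label is less than $r$. If there is no such index, stop and report infeasibility.
\ENDWHILE
\STATE \emph{Move:} replace $z$ by the breakpoint of Proposition~\ref{prop.move}.
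\STATE If some guard (G1)--(G3) is tight, apply the update of one such guard.
\ENDWHILE
\STATE Set $\lambda(n+k)=2k$.
\ENDIF
\ENDFOR
\STATE Output $(z_1,\dots,z_n)$.
\end{algorithmic}
\end{algorithm}

\medskip
{\bf An illustrative example.}
Take $n=3$, exponents $1,2$, the box $[0,1]^3$, and targets $F_1=1$, $F_2=5/8$. Ignore the tolerances. In stage~1 the three coordinates join the class $I_1$ and rise to $(\frac13,\frac13,\frac13)$. In stage~2 the label of $z_4$ passes from $2$ to $4$ at once, because its interval is a point. The labels $(1,1,3,4)$ then lead to $x=(\frac12,\frac12,0)$, where (G2) is tight. After the update and a refill, the labels $(1,3,4,4)$ lead to the solution $(\frac34,\frac14,0)$.

\subsection{Reaching the next breakpoint}

Between breakpoints we follow a curve of constant residual. Its equations may be very badly conditioned, so we work with the relative changes of the gaps between blocks. Neighbouring blocks move in opposite directions, and therefore every gap is monotone.

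We store the endpoints of the classes and one value for each odd class, together with $z_{n+k}$. The other entries of $z$ are read from $a$ and $b$. We also tabulate the prefix sums of $(n+1-i)^r$ for $0\le r\le P$. The polynomial $h\mapsto\sum_{i\in B_s}(\hat x_i+h)^r$ can then be formed without scanning $B_s$.

\begin{proposition}\label{prop.move}
Given a movable grid point $z$, one can compute in time $\poly(P,L,\log n)$ a breakpoint $z[\theta]$ on the grid, with $\theta\ge0$ and
\[
\|e(z[\theta])-e(z)\|_\infty\le(R+7)\Lambda\delta .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: the curve.}
Let $B_1,\dots,B_m$ be the blocks inside $\{1,\dots,n\}$. The other $k+1-m$ blocks are singletons in $\{n+1,\dots,n+k\}$. Hence $m\ge1$, and the set $J$ of those $j\le k$ for which $n+j$ is in no block has $m-1$ elements.

For $h\in\mathbb C^m$, let $A(h)$ be the $(m-1)\times m$ matrix with entries
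\[
A_{js}(h)=\sum_{i\in B_s}(\hat x_i+h_s)^{p_j-1},\qquad j\in J,\ s\le m,
\]
with rows in decreasing order of $j$. Let $D_s(h)$ be its minor without column $s$, with $D_1=1$ if $m=1$. Consider the equation
\begin{equation}\label{eq.ode}
h_s'(t)=(-1)^{s-1}D_s(h(t)),\qquad h(0)=0 .
\end{equation}
Let $z(t)$ be obtained from $z$ by adding $h_s(t)$ on $B_s$ for $s\le m$, and then adjusting the last $k$ entries so that $e(z(t))=e(z)$. Laplace expansion gives $A(h)h'=0$. Thus the entries $z_{n+j}(t)$ with $j\in J$ are constant.

\emph{Step 2: a disc of analyticity.}
Define the gaps
\[
g_s=\min_{B_s}\hat x-\max_{B_{s+1}}\hat x\quad(s<m),\qquad g_m=\min_{B_m}\hat x .
\]
They lie in $[\eta,2]$. Put $\rho_1=g_1$, $\rho_s=\min(g_{s-1},g_s)$ for $s\ge2$, and $\kappa=1/(8P^2)$.

By multilinearity, $D_s$ is a sum of generalized Vandermonde determinants. Each is an ordinary Vandermonde product times a Schur polynomial, which has nonnegative integer coefficients. So $D_s(h)$ is a nonempty sum of products of at most $P^2$ factors of the forms
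\[
\hat x_i+h_r\qquad\text{and}\qquad(\hat x_i+h_r)-(\hat x_{i'}+h_{r'}),
\]
where $i\in B_r$, $i'\in B_{r'}$ and $r<r'$. At $h=0$ these factors are at least $\rho_r$ and $\max(\rho_r,\rho_{r'})$, respectively. On the polydisc $U=\{h:|h_r|\le\kappa\rho_r\text{ for all }r\}$, each factor thus has relative change at most $2\kappa$. Each product has relative change at most $e^{1/4}-1<1/2$. Therefore
\begin{equation}\label{eq.minor}
D_s(0)>0,\qquad |D_s(h)-D_s(0)|\le\tfrac12D_s(0)\quad(h\in U).
\end{equation}

Let $\tau=\frac\kappa4\min_s\rho_s/D_s(0)$, with the minimum attained at $s^*$. By \eqref{eq.minor}, the Picard iterates for \eqref{eq.ode} stay in $U$ for complex $|t|\le2\tau$. So the solution is holomorphic on this disc, with values in $U$. For real $0<t\le\tau$,
\begin{equation}\label{eq.progress}
(-1)^{s-1}h_s(t)\ge\tfrac12D_s(0)\,t>0,\qquad |h_{s^*}(\tau)|\ge\kappa\rho_{s^*}/8 .
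\end{equation}

\emph{Step 3: the directions of all blocks.}
Let $0<t\le\tau$. Since $h(t)\in U$, the shifted coordinates indexed by $B_1\cup\dots\cup B_m$ remain positive and decreasing. Apply Lemma~\ref{lem.sign} to these subvectors at times $0$ and $t$. It shows that $z(t)-z$ has at least $k$ sign changes. This vector vanishes outside the $k+1$ blocks, is constant on each, and is positive on $B_1$. Hence $z(t)=z[\theta(t)]$ with $\theta(t)>0$.

\emph{Step 4: evaluation.}
By Cauchy's estimate, the Taylor polynomial of $h$ of degree $r$ has error at most $2^{-r}$ on $[0,\tau]$. Its coefficients can be computed exactly, one order at a time. To do so, substitute the known part of the series into $A$ and evaluate $m$ determinants of univariate polynomial matrices.

These coefficients have polynomial length. Indeed, by the chain rule, $h_s^{(r)}(0)$ is a signed sum of at most $(r-1)!\,m^{r-1}$ products of $r$ values or partial derivatives of the minors at $0$. Each such value is a dyadic rational of length $\poly(P,L,\log n)$.

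So for rational $t\in[0,\tau]$ of polynomial length, we can compute in polynomial time a grid vector $\tilde\theta(t)\ge0$ with $\|\tilde\theta(t)-\theta(t)\|_\infty\le\delta$. We take $\tilde\theta(0)=0$. The residual of $z[\tilde\theta(t)]$ differs from $e(z)$ by at most $\Lambda\delta$.

\emph{Step 5: full steps.}
Let $\slack(\theta)$ be the least slack of a guard at $z[\theta]$. If $\slack(\tilde\theta(\tau))\ge0$, replace $z$ by $z[\tilde\theta(\tau)]$ and start again. The new point is movable by Lemma~\ref{lem.guards}.

In such a step, $g_s$ changes by $(-1)^{s-1}(\tilde\theta_s+\tilde\theta_{s+1})$ for $s<m$, and $g_m$ changes by $(-1)^{m-1}\tilde\theta_m$. So no term of
\[
V=\sum_{s=1}^m(-1)^{s-1}\ln g_s
\]
decreases. By \eqref{eq.progress} and \eqref{eq.delta}, the gap that defines $\rho_{s^*}$ changes by at least $\kappa\rho_{s^*}/8-\delta\ge\kappa\rho_{s^*}/16$. Hence $V$ increases by at least $\kappa/32$. As $V$ stays in an interval of length $m\ln(2/\eta)$, there are at most $R$ full steps.

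\emph{Step 6: the last step.}
Eventually $\slack(\tilde\theta(\tau))<0$. We have $\tau\|\theta'(t)\|_\infty\le\Lambda$ on $[0,\tau]$. So $\lceil\log_2(\Lambda/\delta)\rceil$ bisections give $t_1<t_2$ with
\[
\slack(\tilde\theta(t_1))\ge0>\slack(\tilde\theta(t_2)),\qquad\|\theta(t_1)-\theta(t_2)\|_\infty\le\delta .
\]
Each guard involves at most two entries of $\theta$, with coefficients of modulus one. Thus $\sigma:=\slack(\tilde\theta(t_1))$ lies in $[0,6\delta]\cap\delta\Z$. Choose a guard with slack $\sigma$ and advance its block by a further $\sigma$. This guard becomes tight, and no slack decreases by more than $\sigma$. We have reached a breakpoint, and the last step changes the residual by at most $7\Lambda\delta$.
\end{proof}

\subsection{Complexity and consequences}

\begin{theorem}\label{thm.main}
Algorithm~\ref{alg} either reports correctly that \eqref{sys} has no solution or returns an $\eps$-solution. It makes at most $3d(n+d)$ moves and runs in time $n\cdot\poly(P,L,\log n)$. The entries of the output that are not at a bound take at most $d$ distinct values.
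\end{theorem}

\begin{proof}
We claim that stage $k$ begins with a point of $\Pi_{k-1}$ labelled in $[0,2k-2]$. This is clear for $k=1$. A refill keeps $\lambda$ nondecreasing, creates an odd singleton class and shrinks another class, so it preserves the labelling conditions. When the refills end, $z$ is movable. Moves and updates are then covered by Lemma~\ref{lem.guards}.

If the stage ends with $\lambda(n+k)=2k-1$, that class is a singleton. If it ends with $\lambda(n+k)=2k$, then $T(z)=\alpha_k'$. This means $z_{n+k}=a_{n+k}$ for even $k$ and $z_{n+k}=b_{n+k}$ for odd $k$, as required. The claim follows.

Every refill and every update increases the sum of the labels, which never exceeds $2d(n+d)$. Every move, except possibly the last of a stage, is followed by an update. So there are at most $2d(n+d)+d\le3d(n+d)$ moves. A new residual entry is at most $\delta$ in modulus when it is appended. By Proposition~\ref{prop.move} and \eqref{eq.delta}, $\|e(z)\|_\infty\le\eps/4$ throughout.

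A report of infeasibility at the start of a stage is correct by Corollary~\ref{cor.cert}. If a refill fails, all labels exceed $r\ge1$ and $T(z)<\alpha_k'$, so the same corollary applies. Otherwise the algorithm ends with $z\in\Pi_d$ and returns an $\eps$-solution with at most $d$ odd classes.

The tables, the $d$ appended entries and the output cost $n\cdot\poly(P,L,\log n)$. Each refill, move and update costs $\poly(P,L,\log n)$. Since $d\le P$, the time bound follows.
\end{proof}

We now return to rational exponents.

\begin{theorem}\label{thm.proj}
For $q=\infty$, problem \eqref{prob} can be solved to accuracy $\eps=2^{-L}$ in time $n\cdot\poly(P,L,\log n)$.
\end{theorem}

\begin{proof}
After a signed permutation, $v\in\R^n_\downarrow$. To test a radius $\rho$, form the box of Proposition~\ref{prop.sym}. If it is empty, $\dist_\infty(v,\Omega)>\rho$. Otherwise take $Q$th roots of its endpoints and round them outward to multiples of $\eps'$, the largest power of two not exceeding $\eps/(2Q)$. Run Algorithm~\ref{alg} with exponents $Qp_j$ and tolerance $\eps'$.

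A report of infeasibility proves $\dist_\infty(v,\Omega)>\rho$. An output $y$ gives the point $x=(y_i^Q)\in\Omega_\eps$ with $\|x-v\|_\infty\le\rho+\eps/2$.

If the test fails for $\rho=v_1+1$, then $\Omega=\emptyset$. Otherwise bisect $[0,v_1+1]$, keeping a lower bound $\rho_-\le\dist_\infty(v,\Omega)$ and a successful radius $\rho_+$. After $O(L)$ tests, $\rho_+-\rho_-\le\eps/2$, and the point found for $\rho_+$ is as required.
\end{proof}

\noindent{\bf Remark.}
Bisection on $\alpha_j$ or $\beta_j$ gives, with the same kind of guarantee, the largest and smallest value of any one of the norms subject to the others. Bisection on $a_1=\dots=a_i$ or $b_i=\dots=b_n$ gives the range of $x_i^\downarrow$ on $\Omega$. By Weyl's inequality, Theorem~\ref{thm.proj} applied to the singular values of a matrix gives its projection, in the spectral norm, onto an intersection of Schatten balls and spheres.

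\medskip
For exact answers we use a special case of the main theorem of Jeronimo, Perrucci and Tsigaridas \cite{JPT}. Let a nonempty compact set in $\R^\nu$, $\nu\ge2$, be defined by $N$ weak polynomial inequalities. Suppose their degrees are at most an even number $D$ and their coefficients are integers of modulus at most $H$. Then the minimum of a coordinate on this set is either zero or has modulus at least
\begin{equation}\label{eq.JPT}
\bigl(2^{4-\nu/2}\max(H,2\nu+2N)\,D^\nu\bigr)^{-\nu2^\nu D^\nu}.
\end{equation}

\begin{corollary}\label{cor.exact}
If $\alpha_j,\beta_j$ are rationals of length at most $L$, then emptiness of $\Omega$ can be decided exactly in time $n\,(2P)^{O(d)}\poly(L,\log n)$.
\end{corollary}

\begin{proof}
For integers $0\le n_0,\dots,n_d\le n$, consider the least $u$ such that $(c,u)\in[0,1]^{d+1}$ and
\[
\alpha_j-u\le n_0+\sum_{s=1}^dn_sc_s^{Qp_j}\le\beta_j+u,\qquad j=1,\dots,d .
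\]
By \eqref{eq.JPT}, if this minimum exists, it is zero or exceeds $2^{-L^*}$. Here $L^*=(2P)^{O(d)}(L+\log n)$ does not depend on the $n_s$.

Run Algorithm~\ref{alg} on the box $[0,1]^n$ with exponents $Qp_j$ and tolerance $2^{-L^*-1}$, rounding the bounds outward. If it reports infeasibility, $\Omega$ is empty. Otherwise its output has at most $d$ values in $(0,1)$. It therefore gives a choice of the $n_s$ with minimum at most $2^{-L^*}$. That minimum is zero, so $\Omega\ne\emptyset$.
\end{proof}

\begin{corollary}\label{cor.moments}
Let $d\ge2$, and let $\mu_1,\dots,\mu_d$ be rationals of length at most $L$. In time $n\cdot\poly(d,L,\log n)$ one can either prove that
\[
x_1^j+\dots+x_n^j=\mu_j,\qquad j=1,\dots,d,
\]
has no real solution, or find a rational $x$ satisfying each equation up to $2^{-L}$. Solvability can be decided exactly in time $n\,d^{O(d)}\poly(L,\log n)$.
\end{corollary}

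\begin{proof}
The second equation forces $|x_i|\le2^L$. Substitute $x_i=2^L(2y_i-1)$ with $y\in[0,1]^n$. By the binomial theorem, the system becomes $\sum_iy_i^j=\mu_j'$, $j\le d$, with rational data of polynomial length. Passing back to $x$ magnifies residuals by at most $2^{O(dL)}$. If some $\mu_j'\notin[0,n]$, there is no solution. Otherwise apply Theorem~\ref{thm.main} and Corollary~\ref{cor.exact}.
\end{proof}

If $\mu_j$ is $n$ times the $j$th moment of a probability measure, this is the equal-weight quadrature problem, with repeated nodes allowed. By Newton's identities, it is also the problem of extending given leading coefficients to a real-rooted polynomial.

\section{Hardness of projection in other norms}\label{sec.hard}

We arrange the coordinates in tight clusters of four. The spheres will fix the mean and variance of each cluster, together with one weighted sum of the third moments. Each cluster will then have two best shapes, which encode a binary choice. Let
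\[
\Sigma=\Bigl\{\xi\in\R^4:\ \sum_l\xi_l=0,\ \sum_l\xi_l^2=12\Bigr\},\qquad c(\xi)=\sum_l\xi_l^3 .
\]
The point $\xi^+=(3,-1,-1,-1)$ lies in $\Sigma$ and has $c(\xi^+)=24$.

\begin{lemma}\label{lem.gadget}
There are an algebraic number $M>0$ and an algebraic point $\xi^-\in\Sigma$, with three distinct entries and $c(\xi^-)<24$, such that
\[
G(\xi):=M(3-\xi_1)-24+c(\xi)\ge0\qquad(\xi\in\Sigma).
\]
Equality holds exactly at $\xi^+$ and $\xi^-$, up to permuting the last three entries.
\end{lemma}

\begin{proof}
Write $\xi_1=3\cos\varphi$ with $\varphi\in[0,\pi]$, and $\xi_l=-\cos\varphi+\zeta_l$ for $l=2,3,4$. Then $\sum\zeta_l=0$ and $\sum\zeta_l^2=6r^2$, where $r=\sqrt2\sin\varphi$. Such triples have the form $\zeta_l=2r\cos(\psi+2\pi l/3)$, and $\sum\zeta_l^3=6r^3\cos3\psi$. Hence $\sum\zeta_l^3\ge-6r^3$, with equality exactly for permutations of $(r,r,-2r)$.

Expanding gives $c(\xi)=60\cos^3\varphi-36\cos\varphi+\sum\zeta_l^3$. Therefore
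\[
24-c(\xi)\le(3-\xi_1)\,\chi(\varphi),\qquad \chi(\varphi)=8+4(1+\cos\varphi)(5\cos\varphi+\sqrt2\sin\varphi).
\]
With $\varphi_0=\arctan(\sqrt2/5)$, we have $\chi-8=8\sqrt{27}\cos^2(\varphi/2)\cos(\varphi-\varphi_0)$. Where this is positive, its logarithmic derivative is $-\tan(\varphi/2)-\tan(\varphi-\varphi_0)$. The latter decreases strictly and vanishes at $\varphi^*=2\varphi_0/3$. So $\varphi^*$ is the unique maximizer of $\chi$.

Take $M=\chi(\varphi^*)$. Then $G\ge0$, with equality exactly when $\varphi\in\{0,\varphi^*\}$ and $\zeta$ is extremal. The second choice gives $\xi^-\approx(2.949,-0.725,-0.725,-1.500)$.
\end{proof}

\begin{theorem}\label{thm.hard}
Fix a rational $q\in(1,\infty)$. Solving \eqref{prob} to accuracy $2^{-L}$ is NP-hard, even if $p_j=j$ and $\alpha_j=\beta_j$ for all $j$. In particular, no algorithm does so in time $\poly(n,d,L)$ unless ${\rm P}={\rm NP}$.
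\end{theorem}

\begin{proof}
We reduce from \textsc{Partition} \cite{GJ}: given positive integers $w_1,\dots,w_m$ with $m\ge2$, decide whether $\sum_j\pm w_j=0$ for some signs. Let $W=\sum_jw_j$. We write $O^*(u)$ for a quantity bounded in modulus by $2^{\poly(m,\log W)}u$. Three parameters $\gamma,K,\delta$ are chosen in this order, and the polynomial never depends on a parameter that is still to be chosen. (This $\delta$ is unrelated to the grid of \S\ref{sec.alg}.)

\emph{Step 1: a limit problem.}
Put $\bar c=(24+c(\xi^-))/2$ and $\Delta=24-\bar c>0$, so that $c(\xi^\pm)-\bar c=\pm\Delta$. For $X=(X_1,\dots,X_m)\in(\R^4)^m$, define
\[
H(X)=\sum_jw_jX_{j1},\qquad C(X)=\sum_jw_j\bigl(c(X_j)-\bar c\bigr).
\]
With $H_0=W(3-\Delta/M)$, the definition of $G$ gives
\begin{equation}\label{eq.H}
H(X)=H_0+\frac1M\Bigl(C(X)-\sum_jw_jG(X_j)\Bigr).
\end{equation}
A yes-instance thus has a point $X^*\in\{\xi^+,\xi^-\}^m$ with $C(X^*)=0$ and $H(X^*)=H_0$. At least one of its clusters equals $\xi^-$.

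In a no-instance, $|\sum_j\pm w_j\Delta|\ge\Delta$ for all signs. So if $X\in\Sigma^m$ and $|C(X)|\le\Delta/2$, some $c(X_j)-\bar c$ is at distance at least $\Delta/(2W)$ from $\{\pm\Delta\}$. Lemma~\ref{lem.gadget} and the \L ojasiewicz inequality \cite[Corollary 2.6.7]{BCR} give absolute constants $c_0,\nu>0$ with
\[
G(\xi)\ge c_0\dist\bigl(c(\xi)-\bar c,\{\pm\Delta\}\bigr)^\nu\qquad(\xi\in\Sigma).
\]
Fix $\gamma=W^{-O(1)}$ with $\gamma\le\Delta/2$ and $(6M+1)\gamma\le c_0(\Delta/2W)^\nu$. By \eqref{eq.H}, in a no-instance every $X\in\Sigma^m$ with $|C(X)|\le\gamma$ has $H(X)\le H_0-6\gamma$.

\emph{Step 2: the distance.}
Let
\[
\omega(t)=\prod_{j=1}^m(t-j),\qquad s_j=\bigl(w_j/\omega'(j)^2\bigr)^{1/3},\qquad u_j=(w_j/s_j)^{1/(q-1)} .
\]
The numbers $s_j^{\pm1}$ and $u_j^{\pm1}$ are $O^*(1)$. Define
\[
E(X)=\sum_j\Bigl(|Ku_j-s_jX_{j1}|^q+\sum_{l=2}^4|s_jX_{jl}|^q\Bigr).
\]
For $K\ge\max(1,6\max_js_j/u_j)$, Taylor's formula gives, uniformly on $\Sigma^m$,
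\[
E(X)=K^q\sum_ju_j^q-qK^{q-1}\bigl(H(X)+O^*(K^{-1}+K^{1-q})\bigr).
\]
Since $q>1$, we can fix $K=O^*(1)$ so that the error term is at most $\gamma$. Put $E_0=K^q\sum_ju_j^q-qK^{q-1}(H_0-3\gamma)$. As $qK^{q-1}\ge1$, Step 1 yields
\begin{equation}\label{eq.gap}
\begin{aligned}
&\text{yes-instance:}&&E(X^*)\le E_0-2\gamma;\\
&\text{no-instance:}&&E(X)\ge E_0+2\gamma\ \text{ if } X\in\Sigma^m\text{ and }|C(X)|\le\gamma .
\end{aligned}
\end{equation}

\emph{Step 3: the spheres.}
Let $n=4m$ and $d=2m+1$. Let $\delta=2^{-\poly(m,\log W)}$ be a power of two small enough for the estimates below. Parametrize $\R^n$ by $x_{jl}=j+\delta s_jX_{jl}$. Let $v_{j1}$ be a dyadic rational within $\delta^2$ of $j+\delta Ku_j$, and let $v_{jl}=j$ for $l\ge2$. For $X=O^*(1)$, all $x_{jl}$ lie in $(0,m+1)$, and
\begin{equation}\label{eq.cost}
\delta^{-q}\|x-v\|_q^q=E(X)+O^*(\delta).
\end{equation}
For $k=1,\dots,d$ and $f(t)=t^k$, let $\mu_k$ be a dyadic rational within $\delta^4$ of
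\[
\sum_j\Bigl(4f(j)+6\delta^2s_j^2f''(j)+\tfrac16\delta^3s_j^3\,\bar c\,f'''(j)\Bigr).
\]
The spheres are $\|x\|_k^k=\mu_k$. All these data are computable in polynomial time.

Write $A_j=\sum_lX_{jl}$ and $B_j=\sum_lX_{jl}^2-12$. Let $f=\sum_{k=1}^df_kt^k$ have coefficients $O^*(1)$. For $X=O^*(1)$, expansion at the cluster centres gives
\begin{multline}\label{eq.taylor}
\sum_kf_k\Bigl(\sum_{j,l}x_{jl}^k-\mu_k\Bigr)
=\sum_j\Bigl(\delta s_jf'(j)A_j+\tfrac12\delta^2s_j^2f''(j)B_j\\
+\tfrac16\delta^3s_j^3f'''(j)\bigl(c(X_j)-\bar c\bigr)\Bigr)+O^*(\delta^4).
\end{multline}
We use $2m+1$ choices of $f$. For the first $2m$, let $f'$ run through the Hermite basis of degree less than $2m$: one of the numbers $f'(j),f''(j)$ is $1$ and all the others vanish. For the last, let $f'=\omega^2$, so that $f'(j)=f''(j)=0$ and $s_j^3f'''(j)=2w_j$. These polynomials have coefficients $O^*(1)$ and form a basis of ${\rm span}(t,\dots,t^d)$.

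Divide the corresponding left sides of \eqref{eq.taylor} by $\delta s_j$, $\delta^2s_j^2/2$ and $\delta^3/3$, respectively. We obtain a continuous map $\Psi_\delta:\R^n\to\R^d$ with
\begin{equation}\label{eq.psi}
\Psi_\delta=\Psi_0+O^*(\delta),\qquad\Psi_0=(A_1,\dots,A_m,B_1,\dots,B_m,C),
\end{equation}
for $X=O^*(1)$. For such $X$, the point $x$ lies on all the spheres if and only if $\Psi_\delta(X)=0$. If $x$ satisfies the sphere equations up to $\delta^4$, then $\Psi_\delta(X)=O^*(\delta)$.

\emph{Step 4: yes-instances.}
The first two power sums have a Jacobian of rank two at $\xi^+$ and $\xi^-$. The first three have rank three at $\xi^-$, since it has three distinct entries. Fix smooth local right inverses of these maps; they do not depend on the instance. Use them to prescribe $A_j,B_j$ in every cluster, and use one cluster of type $\xi^-$ to prescribe $C$ as well.

This gives a continuous map $Y$ on a cube $\|y\|_\infty\le c_1/W$, with $c_1>0$ absolute, such that $\Psi_0(Y(y))=y$ and $\|Y(y)-X^*\|_\infty=O(W\|y\|_\infty)$. By \eqref{eq.psi}, the map $y\mapsto y-\Psi_\delta(Y(y))$ has values $O^*(\delta)$, so it sends the cube into itself. Brouwer's theorem gives a fixed point $y=O^*(\delta)$, at which $\Psi_\delta(Y(y))=0$. By \eqref{eq.gap} and \eqref{eq.cost}, the corresponding $x$ lies on all the spheres and satisfies
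\[
\delta^{-q}\|x-v\|_q^q\le E_0-\gamma .
\]

\emph{Step 5: no-instances.}
Suppose $x$ satisfies the sphere equations up to $\delta^4$ and $\delta^{-q}\|x-v\|_q^q\le E_0+\gamma$. The second condition gives $X=O^*(1)$, so $\Psi_0(X)=O^*(\delta)$ by \eqref{eq.psi}. Centring and rescaling each cluster produces $\bar X\in\Sigma^m$ with $\bar X-X=O^*(\delta)$. Then $|C(\bar X)|\le\gamma$ and $E(\bar X)<E_0+2\gamma$, contradicting \eqref{eq.gap}.

Now solve the projection problem to accuracy $\delta^4$. On a yes-instance we obtain a point with $\delta^{-q}\|x-v\|_q^q\le E_0-\gamma+O^*(\delta^3)\le E_0$. On a no-instance we obtain a report of emptiness or a point where this quantity exceeds $E_0+\gamma$. The two outcomes can be distinguished in polynomial time. Finally, dividing all coordinates by a power of two between $m+1$ and $2m+2$ gives the normalization in \eqref{prob}, with $L=\poly(m,\log W)$.
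\end{proof}

\section{Conclusions}\label{sec.concl}

One breakpoint search handles any number of $\ell_p$ balls, spheres and shells. It solves the feasibility problem and the projection problem in the maximum norm, in time nearly linear in the dimension and polynomial in the exponents and the number of bits. Counting sign changes takes the place of duality, and monotone labels take the place of an enumeration of multiplicities. For rational $1<q<\infty$ the projection problem is NP-hard. So the Euclidean theory for the $\ell_1$ and $\ell_2$ spheres has no polynomial-time extension to arbitrarily many spheres unless ${\rm P}={\rm NP}$.

Our results are worst-case bounds. We have not optimized the polynomial factors or implemented the method. We leave open the case $q=1$, and whether emptiness can be decided in polynomial time with no tolerance.

\end{document}
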